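# A SPECTRAL GAP IS ENOUGH: EXACT REPRESENTATION AT LOGARITHMIC DEPTH ON ALL EXPANDER MASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper designs three-regular expander masks of width $n$ that represent exactly every ReLU network of width $n/2$ with fan-in and fan-out two, at a cost of $O(\log^2 n)$ layers per layer. It asks whether $O(\log n)$ is attainable, and whether random regular or generic Ramanujan masks can replace the designed ones. We answer both questions affirmatively. Every sequence of sufficiently wide regular masks with a uniform spectral gap, however small, represents all such networks of width $(1-\varepsilon)n$ with $O(\log n)$ layers per layer. The masks may have any degree, may change between layers, and may lose a fixed fraction of their connections to an adversary in every layer. Only the parameters of the target and the values 0 and 1 are used. Among representations of this kind, the overhead has optimal order at every constant degree. On Ramanujan masks of degree $m$ we obtain $O(\log n/\log m)$. We also deduce shallower representations of general ReLU networks, and universal approximation in input dimension up to $(1-\varepsilon)n$.

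## 1 INTRODUCTION

This article concerns what a ReLU network can compute when its connections are fixed before the target is known. Expander graphs are a common choice for such fixed masks [17]. They are usually sampled at random or selected by their eigenvalues, so a useful expressivity guarantee should depend on the eigenvalues alone.

The closest existing guarantee is Theorem 3.1 of [3]. For powers of two $n\ge32$, it provides one three-regular expander mask that simulates bounded fan-in networks of width $n/2$ with depth overhead $O(\log^2 n)$. That mask has built-in switches and short cycles, which let two values trade places while all others stay where they are. A general expander need not contain any such gadget. Indeed, [3] exhibits a Ramanujan mask of width seven whose stacks cannot route all permutations, and leaves generic masks open.

**We show that no design is needed.** Once an arbitrarily small fraction of the width is left free, a spectral gap implies exact representation with logarithmic overhead.

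### 1.1 Main results

- **Every expander sequence represents ReLU networks exactly.** The overhead is $O(\log n)$ and the represented width is $(1-\varepsilon)n$ (Theorem 3.1). The constants are polynomial in $1/\varepsilon$ and the inverse gap, and independent of the degree.
- **Pruning is tolerated without added redundancy.** The same theorem allows arbitrary deletion of a fixed fraction of the connections in each layer.
- **The overhead is optimal.** Theorem 4.2 gives a matching lower bound for representations that preserve the parameters of the target.

| | Theorem 3.1 of [3] | Theorem 3.1 below |
|---|---|---|
| Masks | one designed family, repeated | any expander sequence |
| Mask width | powers of two | every large $n$ |
| Represented width | $n/2$ | $(1-\varepsilon)n$ |
| Layers per target layer | $O(\log^2 n)$ | $O(\log n)$ |
| Deleted connections | none | a fixed fraction per layer |

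### 1.2 Relation to earlier work

The bound in [3] comes from routing by matchings [1]. In that model, Nenadov [16] routes every permutation in $O(\log n/\log(1/\rho))$ rounds on graphs of large degree with normalised second eigenvalue $\rho<1/72$. Routing by matchings uses a single undirected graph in which values can wait and steps can be undone. A stack of masks offers neither possibility, and we allow every $\rho<1$.

Logarithmic depth is also known for multibutterflies and related networks, including versions with faults [4, 14]. These have a prescribed recursive structure. For arbitrary bounded-degree expanders, Chuzhoy and Nimavat [7] and Krivelevich and Nenadov (see [13]) embed all graphs of size $cn/\log n$ as minors. Those embeddings are undirected and do not respect layers.

Several of our tools are borrowed. Lemma B.2 adapts the extension method of Friedman and Pippenger [10], Feldman, Friedman and Pippenger [9], and Haxell [11]. It uses the technique of growing two trees, joining them and discarding unused branches, which is attributed to Johannsen, developed in [8], and applied layer by layer in [16]. Selecting paths by random walks follows Broder, Frieze and Upfal [6]. Treating neurons as registers follows [12], and the lower bound is a counting argument of the kind used for universal circuits [19].

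The new steps are Lemma B.3, which finds a thin, strongly expanding stack inside any weakly expanding one, and Lemmas C.2 and D.1, which let that thin stack operate on almost the entire width.

**Organisation.** Section 2 fixes the model. Section 3 states the representation results and explains the construction. Section 4 treats universality and optimality, and Section 5 discusses limitations. The appendices contain all proofs.

## 2 NETWORKS, MASKS, AND PRUNING

**Network model.** We use the model of [3]. On input $h^{(0)}=x\in[0,1]^d$, a network with $L$ hidden layers of width $n$ evaluates

$$h^{(t)}=\mathrm{ReLU}(W_th^{(t-1)}+\beta_t)\quad(1\le t\le L),\qquad F(x)=a^\top h^{(L)}+c. \tag{2.1}$$

Layer 1 places the inputs on designated neurons and is zero elsewhere. The vector $a$ is supported on two designated neurons. These designations may depend on the masks and on $L$, but not otherwise on the target. For $t\ge2$, the matrix $W_t$ must vanish wherever the mask $A_t\in\{0,1\}^{n\times n}$ does.

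**Masks.** Put $J_n=\frac1n\mathbf 1\mathbf 1^\top$. The following definition covers expanders together with their pruned versions.

**Definition 2.1 (Expanding mask).** A mask $A$ is a *$(\rho,\varphi)$-mask* if some doubly stochastic matrix $P$ satisfies

$$\|P-J_n\|_2\le\rho,\qquad \sum_{(j,i):\,A_{ji}=0}P_{ji}\le\varphi n. \tag{2.2}$$

An $m$-regular mask with $\sigma_2(A/m)\le\rho$ is a $(\rho,0)$-mask, with $P=A/m$. Deleting any $\varphi mn$ or fewer of its connections leaves a $(\rho,\varphi)$-mask.

**Definition 2.2 (Bounded fan-in network [3]).** Such a network, of width $w\ge d$ and depth $T$, starts from $z^{(0)}=(x,0,\dots,0)\in\mathbb R^w$ and applies $T$ maps $z\mapsto\mathrm{ReLU}(B_rz+\beta_r)$. No row or column of $B_r$ has more than two nonzero entries. The output is affine in at most two of the final coordinates.

We write $\log$ for the binary logarithm.

## 3 EXACT REPRESENTATION ON ARBITRARY EXPANDER MASKS

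For $0\le\rho<1$ and $0<\varepsilon\le1/2$, put

$$\Lambda=\big(\varepsilon(1-\rho)\big)^{-C},$$

where $C$ is a sufficiently large absolute constant.

**Theorem 3.1 (Exact representation from a spectral gap).** *Let $n\ge\Lambda$.*

*(i) There is an integer $S\le\Lambda\log n$ with the following property. On every sequence of $(\rho,1/\Lambda)$-masks of width $n$, every bounded fan-in network of width at most $(1-\varepsilon)n$ and depth $T$ has an exact representation on $[0,1]^d$ with*

$$L=1+(T+1)S. \tag{3.1}$$

*Each parameter of the representation is 0, 1 or a parameter of the target, and each neuron has at most two nonzero incoming weights.*

*(ii) For $(\rho,0)$-masks with $0<\rho\le1/2$, the same holds with*

$$S\le\Lambda\Big(1+\frac{\log n}{\log(1/\rho)}\Big). \tag{3.2}$$

The construction also handles unrestricted fan-in, with no further logarithmic factor.

**Corollary 3.2 (General ReLU networks).** *Take $\varepsilon=1/2$ and masks as in Theorem 3.1(i). Consider a scalar-output ReLU network with $T$ hidden layers and $E$ nonzero weights in total, whose input dimension and hidden widths are at most $n/4$. It has an exact representation with*

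$$L\le\Lambda\,(T+1+E/n)\log n.$$

*Up to sign, each parameter is 0, 1 or a parameter of the target.*

A layer with $O(n)$ nonzero weights thus costs $O(\log n)$ layers. Corollary 3.2 of [3] gives $O(\log^2n\,\log(\Delta+1))$, where $\Delta$ bounds the fan-in and fan-out. For a dense layer of width $\Theta(n)$, the cost falls from $O(n\log^3n)$ [3, Corollary G.1] to $O(n\log n)$.

**Which masks are covered.** The three-regular masks of [3] have $\rho\le\sqrt{295/297}$, so their overhead is in fact $O(\log n)$. Ramanujan masks of every degree $m\ge3$ have $\rho\le2\sqrt{m-1}/m\le2\sqrt2/3$. For fixed $m\ge3$, a uniformly random $m$-regular mask has $\rho\le2\sqrt{m-1}/m+o(1)$ with probability tending to one [5]. One such sample, repeated in every layer, therefore serves all targets simultaneously.

The underlying combinatorial statement shows that routing obstructions, such as the parity obstruction of [3], disappear on wide masks after a small fraction of the terminals is dropped.

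**Theorem 3.3 (Routing almost the full width).** *For $n\ge\Lambda$ there is $S_0\le\Lambda\log n$ such that every stack of $S_0$ masks as in Theorem 3.1(i) has a set $I$ of inputs and a set $O$ of outputs, with $|I|=|O|\ge(1-\varepsilon)n$, for which every bijection $I\to O$ is realised by vertex-disjoint paths.*

**How the representation works.** We first build a *processor*, which occupies a small fraction of each layer and can evaluate any sufficiently small sparse layer. We choose a sparse random set of terminals in every $k$-th layer, for a constant $k$, and connect consecutive sets by random walks. Mixing makes the graph on the terminals a strong expander, while sparsity makes collisions between walks rare. Trees for copying and summing can then be embedded in depth $O(\log n)$ (Appendix B).

All other values must be carried past the processor. Menger's theorem supplies nearly $n$ disjoint paths that avoid it, regardless of its length. The difficulty is to steer selected values into the processor and the others onto these paths, since the selected values may block their neighbours. We show that only a small set is blocked persistently, and send that set through the processor too (Appendix C).

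Each use of a processor makes a few positions unusable, but these positions do not depend on the target. A constant number of uses performs an arbitrary permutation and one computation step. The losses do not accumulate with $T$, because consecutive blocks can always meet on their common usable positions (Appendix D).

## 4 UNIVERSAL APPROXIMATION AND OPTIMALITY OF THE DEPTH

**Corollary 4.1 (Universality of every expander sequence).** *Fix masks as in Theorem 3.1(i) and let $d\le(1-\varepsilon)n$. The networks on finite prefixes of the sequence are dense in $C([0,1]^d)$.*

The corresponding result in [3] requires $n\ge16(d+1)$. Since $n\ge d$ is necessary, Corollary 4.1 gives the asymptotically smallest possible width.

**Theorem 4.2 (Depth lower bound).** *Let $n\ge12$, $m\ge2$ and $T\ge2\log n$. Fix any masks of width $n$ with at most $m$ ones per row. Suppose every bounded fan-in network of width at most $n/2$ and depth $T$ is represented with at most $L$ hidden layers, using only its own parameters and the values 0 and 1. Then*

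$$L\ge c\,T\log n/m$$

*for an absolute constant $c>0$. If each neuron also has at most two nonzero incoming weights, then $L\ge c\,T\log n/\log m$.*

Hence Theorem 3.1(i) has optimal order at every constant degree. For Ramanujan masks with $m\ge16$, the choice $\rho=2/\sqrt m$ gives $\log(1/\rho)\ge\frac14\log m$ in (3.2). For fixed $\varepsilon$, the best overhead of representations as in Theorem 3.1 on Ramanujan masks is therefore $\Theta(\log n/\log m)$, uniformly in $m\ge3$.

## 5 DISCUSSION

A spectral gap certifies that a wide mask can simulate networks of almost its own width, with the same order of overhead as the best designed mask of the same constant degree.

**Limitations.** The constants are very large, so the results are asymptotic. In particular, the tolerated pruning fraction is far below the $1/20$ that [3] obtains for block-wise deletions in a designed mask of degree 192. Weights and designated neurons are selected after the deletions are known. We give no efficient algorithm for finding the weights and no result about training. Theorem 4.2 does not cover representations that introduce arbitrary new real weights.

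**Open questions.** It remains to determine the sharp dependence on $\varepsilon$ and the gap, whether unpruned masks support width $n-O(1)$ with logarithmic overhead, and whether the lower bound extends to unrestricted weights.

## A BACKGROUND

A *stack* of length $\ell$ is a directed graph with layers $V_0,\dots,V_\ell$, whose edges go from each layer to the next. In a *$(\rho,\varphi)$-stack*, the layers have size $n$ and the edges are given by $(\rho,\varphi)$-masks, with matrices $P_1,\dots,P_\ell$ as in (2.2). Paths are directed, and disjoint means vertex-disjoint. We write $\Gamma(R)$ for the out-neighbourhood of $R$, and put

$$\gamma=(1-\rho)/2.$$

We use three standard results (see [2] for the last two).

- **Menger's theorem.** The maximum number of disjoint $X$–$Y$ paths equals the minimum size of a vertex set meeting all $X$–$Y$ paths.
- **Chernoff's bound.** A binomial variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
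- **The local lemma.** Suppose finitely many events each have probability at most $p$, and each is mutually independent of all but at most $D$ others. If $ep(D+1)\le1$, then with positive probability none occurs.

The next estimate is a version of Tanner's bound [18] with deletions.

**Lemma A.1 (Vertex expansion).** *In a $(\rho,\varphi)$-stack, every $R\subseteq V_{t-1}$, $1\le t\le\ell$, satisfies*

$$|\Gamma(R)|\ge|R|+\gamma\min\{|R|,n-|R|\}-2\varphi n.$$

*Proof.* Put $r=|R|/n$ and $p=P_t\mathbf 1_R$. Then $p\ge0$ and $\sum_jp_j=rn$. By (2.2),

$$\|p\|_2^2\le n\big(r^2+\rho^2r(1-r)\big),\qquad\sum_{j\notin\Gamma(R)}p_j\le\varphi n.$$

Since $2p_j-p_j^2\le\min\{1,2p_j\}$, we obtain

$$|\Gamma(R)|+2\varphi n\ge\sum_j(2p_j-p_j^2)\ge rn+(1-\rho^2)\,n\,r(1-r).$$

The last term is at least $\gamma n\min\{r,1-r\}$. □

## B CONSTRUCTION OF A PROCESSOR

### B.1 Processors and instructions

Let $I$ and $O$ be sets of $q$ vertices in the first and last layers of a stack. A *model* of $H\subseteq I\times O$ consists of:

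- an out-tree rooted at each $i\in I$ and an in-tree rooted at each $j\in O$, all pairwise disjoint;
- for each $(i,j)\in H$, a *linking edge* from the tree of $i$ to the tree of $j$.

A subgraph is a *processor of capacity $q$* if, for some such $I$ and $O$, it contains a model of every $H$ with $|H|\le q$. A model of a matching contains disjoint paths realising that matching.

A *register* holds a nonnegative number. A *$b$-instruction* selects at most $b$ registers and updates them simultaneously from their old values, using at most $b$ nonzero coefficients in total, not counting biases. Each new value is either a linear combination with nonnegative coefficients or a *gate* $\mathrm{ReLU}(\theta z_i+\theta'z_{i'}+\beta)$ with at most two distinct inputs. A copy is a gate. Registers that are not selected keep their values.

**Lemma B.1 (Executing an instruction).** *A processor of capacity $q$ executes every $q$-instruction, with the selected registers placed arbitrarily on distinct vertices of $I$ and of $O$. It uses only the parameters of the instruction and 0, 1. If all updates are gates, each neuron has at most two nonzero incoming weights.*

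*Proof.* Take a model of the set of nonzero coefficients. Weight 1 on the out-trees copies $z_i$ throughout the tree of $i$. Each coefficient has a *route*, consisting of its linking edge followed by the in-tree path to the root.

For a nonnegative combination, put the coefficients on the linking edges and 1 on the other edges of the routes. All partial sums are nonnegative, so ReLU preserves them.

For a gate with two inputs, the two routes enter their first common vertex by different edges. Put $\theta,\theta'$ on these edges, bias $\beta$ at that vertex, and 1 elsewhere on the routes. With one input, put $\theta$ on the linking edge, $\beta$ at its head, and 1 on the rest of the route. With no input, put $\beta$ at the root. All remaining parameters are zero. □

### B.2 Strongly expanding stacks

A stack is *$a$-joined* if there is an edge between any two sets of $a$ vertices in consecutive layers.

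**Lemma B.2 (Processors from joined stacks).** *Let $a\ge1$, $D\ge2$, $N$ and $h$ be integers with $N\ge8Da$ and $D^h\ge N$. An $a$-joined stack with layers $U_0,\dots,U_{4h+1}$ of size $N$ is a processor of capacity $q=\lfloor N/4\rfloor$. Its models can be chosen so that the linking edges form a matching between $U_{2h}$ and $U_{2h+1}$, and no tree edge joins these two layers.*

*Proof.* We treat $U_0,\dots,U_{2h}$. The other half is handled identically with the edges reversed.

*Removing poorly expanding sets.* Put $B_{2h}=\emptyset$. For $t=2h-1,\dots,0$, choose a largest $B_t\subseteq U_t$ with

$$|B_t|\le3a,\qquad|\Gamma(B_t)\setminus B_{t+1}|\le D|B_t|.$$

Inductively $|B_t|<a$, since otherwise joinedness gives $|\Gamma(B_t)\setminus B_{t+1}|>N-2a>3Da$.

Delete all $B_t$, and write $\Gamma'$ for neighbourhoods in the remaining graph. For $X\subseteq U_t\setminus B_t$ with $t<2h$, maximality and joinedness give, respectively,

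$$|\Gamma'(X)|\ge D|X|\ \text{ if }|X|\le2a,\qquad|\Gamma'(X)|>N-2a\ \text{ if }|X|\ge a. \tag{B.1}$$

Fix any $I\subseteq U_0\setminus B_0$ of size $q$.

*Safe forests.* Let $\mathcal F$ be an out-forest in the remaining graph, with root set $I$ and out-degrees at most $D$. Call it *safe* if

$$s(X):=|\Gamma'(X)\setminus V(\mathcal F)|-\sum_{v\in X}\big(D-\deg^+_{\mathcal F}v\big)\ge0$$

for every set $X$ of at most $2a$ remaining vertices in a single layer $t<2h$. Vertices outside $\mathcal F$ have degree zero. The forest without edges is safe by (B.1).

Removing a non-root leaf preserves safety. If $X$ contains its parent, both terms of $s(X)$ increase by one. Otherwise the second term is unchanged and the first does not decrease.

Suppose $\mathcal F$ is safe and has at most $N/2$ vertices per layer. We claim that any of its vertices $v$, in a layer $t<2h$ and of out-degree below $D$, can safely receive a new child. Call a set $X$ in that layer *tight* if $|X|\le2a$ and $s(X)=0$. For $a\le|X|\le2a$, (B.1) gives

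$$s(X)>N/2-2a-2Da>0,$$

so tight sets have fewer than $a$ elements. Since $s$ is submodular, and nonnegative on sets of size at most $2a$, the union of two tight sets is tight.

Let $X^*$ be the union of all tight sets not containing $v$. From $s(X^*\cup\{v\})\ge0=s(X^*)$ we obtain a vertex $y\in\Gamma'(v)$ outside $V(\mathcal F)\cup\Gamma'(X^*)$. Add the edge $vy$. If $v\in X$, then $s(X)$ is unchanged. If $v\notin X$, then $s(X)$ drops by one only when $y\in\Gamma'(X)$, and such an $X$ was not tight. This proves the claim.

*Building a model.* Let $c_i$ be the degree of $i$ in $H$. Safely grow from $i$ a tree with $\min\{c_i,D^t\}$ vertices in layer $t$, for $1\le t\le h$. Assign its $c_i$ vertices in $U_h$ to the pairs of $H$ containing $i$. Do the same from $O$ in the other half.

Now treat the pairs of $H$ one at a time. From the vertex assigned to the current pair, safely grow a tree with $\min\{a,D^t\}$ vertices in layer $h+t$, for $1\le t\le h$, and do the same in the other half. The two trees have $a$ leaves in $U_{2h}$ and $U_{2h+1}$, respectively, so an edge joins them. Keep this edge and the two branches leading to it. Remove the other new vertices, leaf by leaf.

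Both forests remain safe, and no layer ever contains more than $q+a\le N/2$ of their vertices. The process therefore finishes with the required model. □

### B.3 From a weak gap to a processor

**Lemma B.3 (A thin processor).** *Put $K=2^{14}$. Let $N\le n$ be a positive multiple of 16, let $\delta=N/n$, and let $k\ge1$ be an integer with*

$$\rho^k\le\delta/32,\qquad8K^2k\delta\le1,\qquad4Kk\varphi\le1. \tag{B.2}$$

*Every $(\rho,\varphi)$-stack of length $k(4\lceil\log n\rceil+1)$ contains a processor of capacity $N/4$ with at most $KN$ vertices per layer.*

*Proof.* Put $a=N/16$, and first consider one segment $V_0,\dots,V_k$. Two paths across it *conflict* if they intersect although their first vertices differ and their last vertices differ. Call a pair of $N$-sets $U\subseteq V_0$, $U'\subseteq V_k$ *good* if the stack contains at most $KN$ pairwise non-conflicting $U$–$U'$ paths that connect every $a$-subset of $U$ to every $a$-subset of $U'$. We show that independent uniform $U,U'$ are good with probability greater than $0.89$.

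Give a sequence $(v_0,\dots,v_k)$ the weight $\prod_t(P_t)_{v_tv_{t-1}}$, and put $Q=P_k\cdots P_1$. Since $Q-J_n=(P_k-J_n)\cdots(P_1-J_n)$, we have $\|Q-J_n\|_2\le\rho^k\le a/(2n)$. Thus

$$\frac{u^2}{2n}\le\mathbf 1_Y^\top Q\mathbf 1_X\le\frac{3u^2}{2n}\qquad\text{whenever }|X|=|Y|=u\ge a. \tag{B.3}$$

In particular, the total weight $\omega$ of the sequences from $U$ to $U'$ is always at least $\delta^2n/2$. Given $U,U'$, draw $KN$ such sequences independently, with probabilities proportional to their weights.

*Many samples join each pair of sets.* By (B.3), a sample joins two given $a$-subsets with probability at least $1/768$. The expected number that do so exceeds $20N$. By Chernoff's bound and a union bound, all pairs of $a$-subsets are joined by more than $10N$ samples, except with probability at most $4^Ne^{-2N}<0.01$.

*Few samples are defective.* Probabilities in this step include the choice of $U,U'$. By double stochasticity and (2.2), the sequences that use a connection outside the masks have total weight at most $k\varphi n$. Each has its ends in $U$ and $U'$ with probability $\delta^2$. A given sample therefore leaves the masks with probability at most

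$$\frac{\delta^2k\varphi n}{\delta^2n/2}=2k\varphi.$$

For $v\in V_t$ with $0<t<k$, let $p_u=(P_t\cdots P_1)_{vu}$ and $p'_u=(P_k\cdots P_{t+1})_{uv}$. Both vectors sum to one. Given $U,U'$, two given samples conflict at $v$ with probability

$$\omega^{-2}\Big(\sum_{u\ne\tilde u\in U}p_up_{\tilde u}\Big)\Big(\sum_{u\ne\tilde u\in U'}p'_up'_{\tilde u}\Big).$$

The two sums are independent, and each has expectation at most $\delta^2$. Using $\omega\ge\delta^2n/2$ and summing over $v$, the two samples conflict with probability at most $4k/n$.

Discard every sample that leaves the masks or takes part in a conflict. By (B.2), each is discarded with probability at most $2k\varphi+4kK\delta\le1/K$. By Markov's inequality, fewer than $10N$ are discarded with probability at least $0.9$. When this event and the preceding one both hold, the remaining samples show that $(U,U')$ is good.

*Joining the segments.* Choose independent uniform $N$-sets $U_i\subseteq V_{ik}$ throughout the stack. The event that $(U_{i-1},U_i)$ is not good has probability below $0.11$ and depends only on these two sets. Since $3e\cdot0.11<1$, the local lemma gives a choice in which every consecutive pair is good.

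Regard the witnessing paths as edges between the sets $U_i$. This auxiliary stack is $a$-joined, so Lemma B.2 applies with $D=2$ and $h=\lceil\log n\rceil$.

In a model supplied by that lemma, replace each edge by one corresponding path. Edges without a common end give disjoint paths, so different trees give disjoint subgraphs. Each such subgraph has a spanning out-tree or in-tree with the original root. The linking paths are pairwise disjoint and lie in a segment crossed by no tree. Add each of them, without its last vertex, to its out-tree. The result is a model in the original stack.

Hence the sets $U_i$ and the witnessing paths form a processor, and they occupy at most $KN$ vertices per layer. □

## C CARRYING VALUES PAST THE PROCESSOR

The loss in the following lemma does not grow with the length of the stack.

**Lemma C.1 (Paths avoiding obstacles).** *Consider a $(\rho,\varphi)$-stack of length $\ell$. Let $\theta>0$, and let $\Phi_t\subseteq V_t$ satisfy $|\Phi_t|+2\varphi n\le\gamma\theta/2$ for all $t$. If $X\subseteq V_0$, $Y\subseteq V_\ell$ and $|X|+\ell\gamma\theta/2\ge n$, then at least*

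$$\min\{|X|,|Y|\}-3\theta$$

*disjoint $X$–$Y$ paths avoid all $\Phi_t$. In particular, for every $\ell$, at least $n-3\theta$ disjoint paths cross the stack while avoiding these sets.*

*Proof.* Delete the sets $\Phi_t$. If the claim fails, Menger's theorem gives a separator $Z$ with $|Z|<\min\{|X|,|Y|\}-3\theta$. Let $R_t\subseteq V_t$ be the set reachable from $X$ after $Z$ is also deleted, and put

$$u_t=|R_t|+|Z\cap(V_0\cup\dots\cup V_t)|.$$

We prove by induction that

$$u_t\ge\min\{|X|+t\gamma\theta/2,\ n\}-2\theta. \tag{C.1}$$

This holds for $t=0$, since $u_0\ge|X|-|\Phi_0|$. If it holds for $t-1$, then $|R_{t-1}|\ge|X|-2\theta-|Z|>\theta$. Lemma A.1 gives

$$u_t\ge u_{t-1}+\gamma\min\{|R_{t-1}|,n-|R_{t-1}|\}-\gamma\theta/2.$$

If $|R_{t-1}|\le n-\theta$, the right side is at least $u_{t-1}+\gamma\theta/2$. Otherwise it is at least $n-2\theta$. This proves (C.1).

Consequently $|R_\ell|\ge n-2\theta-|Z|>n-|Y|$. Thus $R_\ell$ meets $Y$, a contradiction. □

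The next lemma separates selected values from almost all the others. The order of its quantifiers matters: $Y$ is fixed before the set $B$ to be vacated is specified.

**Lemma C.2 (Vacating a prescribed set).** *Let $0<\alpha\le1$, $\kappa=\gamma\alpha/8$ and $\eta>0$. Suppose*

$$\eta n\le\xi\le\kappa\alpha n/8,\qquad\varphi\le\gamma\eta/24,\qquad\ell\ge4/(\kappa\eta).$$

*In a $(\rho,\varphi)$-stack of length $\ell$, let $X\subseteq W\subseteq V_0$ with $|X|\le\xi$ and $|W|\le(1-\alpha)n$. There is $Y\subseteq V_\ell$ with $|Y|\le5\xi/\kappa$ and the following property. For every $B\subseteq V_\ell\setminus Y$ with $|B|\le\alpha n/2$, there are at least $|W|-\eta n$ disjoint paths from $W$ to $V_\ell\setminus B$, and those starting in $X$ end in $Y$.*

*Proof.* Lemma C.1, with $\theta=\eta n/6$ and no obstacles, gives at least $n-\eta n/2$ disjoint paths across the stack. Call them *tracks*. Reserve the tracks that start in $X$, and let $\Omega$ be the set of the others. We work in the stack induced on the tracks of $\Omega$, identifying each of its layers with $\Omega$.

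For $R\subseteq\Omega$, let $\partial_tR$ be the set of tracks in $\Omega\setminus R$ that receive an edge from $R$ at step $t$. Each original layer has at most $\xi+\eta n/2$ vertices outside $\Omega$, and $2\varphi n\le\eta n/2$. Lemma A.1 therefore gives

$$|\partial_tR|\ge2\kappa|R|-2\xi\qquad\text{if }|R|\le(1-\alpha/4)n. \tag{C.2}$$

*Choosing $Y$.* Let $Q_t$ minimise $|\partial_tQ|-\kappa|Q|$ over sets $Q\subseteq\Omega$ of size at most $(1-\alpha/4)n$. The minimum is nonpositive, so (C.2) yields $|Q_t|\le2\xi/\kappa\le\alpha n/4$. Comparing $Q_t$ with $Q_t\cup R$, and using $\partial_t(Q_t\cup R)\subseteq\partial_tQ_t\cup\partial_tR$, we obtain

$$|\partial_tR|\ge\kappa|R\setminus Q_t|\qquad\text{if }|R|\le(1-\alpha/2)n. \tag{C.3}$$

At most $4\xi/\kappa$ tracks belong to at least half of $Q_1,\dots,Q_\ell$. Let $Y$ consist of their last vertices and those of the reserved tracks. Then $|Y|\le5\xi/\kappa$.

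*Vacating $B$.* Let $W'\subseteq\Omega$ be the set of tracks starting in $W$. In the induced stack, take a minimum separator $Z$ between $W'$ in layer 0 and $\Omega\setminus B$ in layer $\ell$. Write $|Z|=|W'|-\Delta$, where $\Delta\ge0$.

Let $Z_t$ be the part of $Z$ in layer $t$. The sets reachable from $W'$ while avoiding $Z$ are

$$R_0=W'\setminus Z_0,\qquad R_t=(R_{t-1}\cup\partial_tR_{t-1})\setminus Z_t,$$

and $R_\ell\subseteq B$. With $g=\sum_{t=1}^\ell|\partial_tR_{t-1}|$, it follows that

$$\alpha n/2\ge|R_\ell|\ge|W'|+g-|Z|=\Delta+g. \tag{C.4}$$

Hence $|R_t|\le|W'|+g\le(1-\alpha/2)n$ for every $t$, and (C.3) applies to all these sets.

Put $R^*=\bigcap_{t=0}^\ell R_t$. Every track in $R_\ell\setminus R^*$ belongs to some $\partial_tR_{t-1}$, so (C.4) gives $|R^*|\ge\Delta$. Tracks in $R^*$ end in $B$, hence outside $Y$, so each lies outside at least half of the $Q_t$. By (C.3),

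$$n\ge g\ge\kappa\sum_{t=1}^\ell|R^*\setminus Q_t|\ge\kappa\ell\Delta/2.$$

Thus $\Delta\le\eta n/2$.

Take the $|W'|-\Delta$ paths given by Menger's theorem together with the reserved tracks. The only vertices of $W$ left unserved are at most $\eta n/2$ that start no track and $\Delta$ others. □

## D PROOF OF THE REPRESENTATION THEOREM

### D.1 Parameters

Set

$$\alpha=\varepsilon/8,\qquad\kappa=\gamma\alpha/8,\qquad N=16\big\lfloor2^{-74}\kappa^2n\big\rfloor,\qquad\delta=N/n,$$

$$k=\lceil\gamma^{-1}\ln(32/\delta)\rceil,\qquad b=\lfloor\kappa N/160\rfloor,\qquad G=\lceil n/(2b)\rceil,\qquad M=G(G+1)+1,$$

$$\eta=\frac{b}{2Mn},\qquad\varphi=\frac{\gamma\eta}{24},\qquad\ell=\Big\lceil\frac4{\kappa\eta}\Big\rceil,\qquad\ell_0=k(4\lceil\log n\rceil+1).$$

Once $n$ exceeds a fixed power of $1/\kappa$, we have $b\ge4$ and $b+1\le\alpha n$. Moreover, each of $1/\delta$, $k$, $n/b$, $M$, $1/\varphi$ and $\ell$ is then bounded by a fixed power of $1/\kappa$. For large $C$, every $(\rho,1/\Lambda)$-mask is therefore a $(\rho,\varphi)$-mask.

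We check (B.2). First, $\rho^k\le e^{-2\gamma k}\le\delta/32$. Next, $\ln u\le\sqrt u$ and $\delta\le2^{-70}\kappa^2$ give

$$k\delta\le2\gamma^{-1}\sqrt{32\delta}\le12\cdot2^{-35}\le1/(8K^2).$$

The third condition follows from $\varphi\le\delta$. The definitions also give

$$\eta n\le4b\le\frac{\kappa\alpha n}{8},\qquad\frac{20b}{\kappa}\le\frac N8,\qquad2\varphi n\le KN,\qquad\frac{12KN}{\gamma}\le\frac{\alpha n}{2}. \tag{D.1}$$

### D.2 One round

**Lemma D.1 (Operating on selected values).** *In a $(\rho,\varphi)$-stack of length $2\ell+\ell_0$, let $X\subseteq W\subseteq V_0$ with $|X|\le4b$ and $|W|\le(1-\alpha)n$. There are a set $W^*\subseteq W$ with $|W\setminus W^*|\le2\eta n$ and an injection $\tau$ from $W^*$ into the last layer with the following property.*

*Place a register at each $v\in W^*$. The stack can execute any $4b$-instruction on registers in $X\cap W^*$, delivering every register $v\in W^*$ at $\tau(v)$. Permutations of $X\cap W^*$ are realised by disjoint paths, and the guarantees on weights in Lemma B.1 hold.*

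*Proof.* Make the following choices in order.

1. In the last $\ell_0$ steps, choose a processor by Lemma B.3. Let $I$ and $O$ be its input and output sets, each of size $N/4$.
2. In the first $\ell$ steps, apply Lemma C.2 with $\xi=4b$. This gives $Y\subseteq V_\ell$ with $|Y|\le N/8$.
3. In the middle $\ell$ steps, apply Lemma C.1 with $\theta=\eta n/3$ and no obstacles, noting that $\ell\gamma\theta/2\ge n$. This gives at least $|Y|-\eta n$ disjoint *access paths* from $Y$ to $I$.
4. From $V_\ell$ to the last layer, apply Lemma C.1 with $\theta=4KN/\gamma$. The obstacles are $Y$, the access paths and the processor, which together occupy at most $KN$ vertices per layer. By (D.1), this gives at least $(1-\alpha/2)n$ disjoint *storage paths*.
5. Let $B$ consist of the vertices of $V_\ell\setminus Y$ that start no storage path. Then $|B|\le\alpha n/2$. Take the paths from $W$ that Lemma C.2 provides for this $B$.

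Each path from step 5 ends in $Y$ or at the start of a storage path. Discard those ending at a vertex of $Y$ without an access path. Extend the others along their access or storage paths, and let $W^*$ be their starting set. The extended paths are disjoint, and $|W\setminus W^*|\le2\eta n$. Every path from $X\cap W^*$ reaches $I$.

For a register sent to storage, let $\tau$ be the end of its path. To the at most $N/8$ registers reaching $I$, assign distinct vertices of $O$. None of these choices depends on the instruction.

Extend a given instruction by the identity on the other registers reaching $I$. It then has at most $4b+N/8\le N/4$ nonzero coefficients, so Lemma B.1 applies. Put weight 1 on the extended paths. For a permutation, the pattern inside the processor is a matching, which gives disjoint paths. □

### D.3 Executing programs

Put $S_0=M(2\ell+\ell_0)$.

**Lemma D.2 (One block).** *Every $(\rho,\varphi)$-stack of length $S_0$ has an input set $I$ and an output set $O$, of equal size at least $(1-2\alpha)n$, such that:*

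*(a) every bijection $I\to O$ is realised by disjoint paths;*

*(b) for any collection of registers and any injective placements of them in $I$ and in $O$, the stack can execute any $b$-instruction, with the guarantees on weights in Lemma B.1.*

*Proof.* Start $\lfloor(1-\alpha)n\rfloor$ labelled *wires* at distinct inputs. Partition the labels into $G$ groups, possibly empty, of size at most $2b$, with exactly $2b$ labels in the first group.

A round applies Lemma D.1 with $W$ the current positions of the wires. Wires outside $W^*$ are lost, and the others continue at the positions given by $\tau$. A *sweep* has one round for each pair $1\le i\le j\le G$, in lexicographic order, with $X$ the positions of the remaining wires in groups $i$ and $j$. The block consists of a sweep, one round on the first group, and a second sweep.

There are $M$ rounds, so at most $2\eta nM=b$ wires are lost. At least $(1-2\alpha)n$ wires survive the block, including at least $b$ in the first group. Let $I$ and $O$ be their initial and final positions. From now on, only these wires carry data.

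A sweep can permute their contents arbitrarily. In round $(i,j)$, take every value in the two groups whose destination lies in group $i$, and put it at that destination. Place the other values arbitrarily on the remaining wires of the two groups. By induction on $i$, groups $1,\dots,i$ are correct after round $(i,G)$. Using the identity in the other rounds proves (a).

For (b), the first sweep brings the selected registers into the first group. The middle round executes the instruction, and the second sweep delivers all registers to their prescribed outputs. □

**Proposition D.3 (Programs on fixed masks).** *Every $(\rho,\varphi)$-stack of length $tS_0$ can execute any sequence of $t$ $b$-instructions on at most $(1-\varepsilon/2)n$ registers. The initial and final register positions depend only on the stack, and the guarantees on weights in Lemma B.1 hold.*

*Proof.* Divide the stack into $t$ blocks, with sets $I_j,O_j$ from Lemma D.2. The sets $O_j$ and $I_{j+1}$ lie in the same layer, so

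$$|O_j\cap I_{j+1}|\ge(1-4\alpha)n=(1-\varepsilon/2)n.$$

Fix register positions in $I_1$, in each of these intersections, and in $O_t$. Then apply Lemma D.2(b) to each block. □

*Proof of Theorem 3.3.* This is Lemma D.2(a), since $S_0\le\Lambda\log n$ for large $C$. □

### D.4 Evaluating a layer in place

*Proof of Theorem 3.1(i).* Let the target have width $w\le(1-\varepsilon)n$. Use $w$ registers for its activations and one spare register, so that $w+1\le(1-\varepsilon/2)n$. Put $p=\lfloor b/4\rfloor$.

The support of a target matrix is a bipartite graph with equal sides and maximum degree two. Add edges to make it a two-regular bipartite multigraph, and number its inputs and outputs along its cycles. Output $j$ then reads only inputs $j$ and $\pi(j)$, where every cycle of the permutation $\pi$ has the form $(u\ \ u+1\ \cdots\ v)$.

Process the indices in increasing order, in intervals $J$ of at most $p$ elements. Output $j$ overwrites the register of input $j$. For $j\in J$, there are three possibilities:

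- $\pi(j)\in J$;
- $\pi(j)=\max J+1$, whose register has not yet been overwritten;
- $\pi(j)$ is the first index of the unique cycle that starts before $J$ and meets $J$.

The spare register holds the input needed in the third case. To maintain this, whenever a cycle starts in $J$ and continues beyond it, the same instruction copies that cycle's first input into the spare register.

Each interval thus requires one instruction with at most $p+2$ registers and $2p+2\le b$ coefficients. All its updates are gates, and its parameters are those of the target or 0, 1.

Pad with idle instructions so that each target layer uses exactly $\lceil n/p\rceil$ instructions. One further group of this length copies the readout values into two fixed registers. Proposition D.3 gives (3.1) with

$$S=\lceil n/p\rceil\,M(2\ell+\ell_0). \tag{D.2}$$

By Section D.1, this is at most $\Lambda\log n$ for large $C$. The readout uses the output parameters of the target. □

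*Proof of Theorem 3.1(ii).* The masks are also $(1/2,0)$-masks, so we use the parameters of Section D.1 with $\gamma=1/4$. If $\rho>(\delta/32)^2$, then $\log(1/\rho)\le2\log(32/\delta)$, and (D.2) already implies (3.2) for large $C$.

Otherwise put $\rho'=\max\{\rho,1/n\}$. Since $n\ge\Lambda$, we may assume $\rho'\le(\delta/32)^2$. Let $a=\lfloor\rho'n\rfloor+1\le2\rho'n$. Any two $a$-sets $X,Y$ in consecutive layers satisfy

$$\mathbf 1_Y^\top P_t\mathbf 1_X\ge a^2/n-\rho a>0.$$

As $P_t$ is supported on the mask, any choice of $N$ vertices per layer induces an $a$-joined stack. Moreover,

$$D:=\Big\lfloor\frac N{8a}\Big\rfloor\ge\Big\lfloor\frac{\delta}{16\rho'}\Big\rfloor\ge(\rho')^{-1/2}\ge2.$$

Lemma B.2 therefore gives a processor of capacity $N/4$, with $N$ vertices per layer and length $4h+1$, where

$$h=\Big\lceil\frac{\log n}{\log D}\Big\rceil\le3+\frac{2\log n}{\log(1/\rho)}.$$

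Use this processor in step 1 of Lemma D.1, with $\ell_0=4h+1$. The rest of the argument is unchanged, and (D.2) gives (3.2). □

## E GENERAL NETWORKS, UNIVERSALITY, AND THE LOWER BOUND

*Proof of Corollary 3.2.* For each $j\le\lfloor n/4\rfloor$, use an activation register $z_j$ and two accumulators $s_j^+,s_j^-$, initially zero. These are at most $3n/4$ registers, as Proposition D.3 allows. Put $p=\lfloor b/4\rfloor$.

For each nonzero weight $B_{ji}$ of the current layer, add $|B_{ji}|z_i$ to $s_j^+$ or $s_j^-$, according to its sign. One instruction handles $p$ weights, using at most $2p$ registers and $3p$ coefficients. After all weights of the layer have been processed, set $z_j=\mathrm{ReLU}(s_j^+-s_j^-+\beta_j)$ and reset both accumulators, treating $p$ indices per instruction.

For the output layer, accumulate into $s_1^\pm$, and let the readout subtract these values and add the bias. The program has at most $E/p+(T+1)(n/p+2)$ instructions. Proposition D.3 and the bounds in Section D.1 give the claim. □

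*Proof of Corollary 4.1.* Finite sums $\sum_jc_j\mathrm{ReLU}(a_j^\top x+\beta_j)$ are dense in $C([0,1]^d)$ [15]. Such a sum can be evaluated with $d+4\le(1-\varepsilon/2)n$ registers. Keep $x$ in $d$ of them. Two more accumulate the positive and negative terms of $a_j^\top x$, one term per instruction, and a gate then forms the $j$-th unit in one of these two. Add $|c_j|$ times this unit to one of the last two registers, according to the sign of $c_j$, and reset the two working registers. The readout subtracts the two totals. Proposition D.3 executes this program on a finite prefix. □

*Proof of Theorem 4.2.* Put $u=\lfloor n/6\rfloor$ and $T_0=T-1-\lceil\log u\rceil\ge T/2$. For permutations $\pi_1,\dots,\pi_{T_0}$ of $\{1,\dots,u\}$, define a network on inputs $(x,y)\in[0,1]^{2u}$ with $u$ additional neurons $s_j$, initially zero. Layer $r\le T_0$ keeps $x$ and $y$, and replaces $s_j$ by $2s_j+x_{\pi_r(j)}$. One more layer and a binary summation tree compute

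$$F(x,y)=\sum_{j=1}^u\mathrm{ReLU}\big(s_j(x)-y_j\big),\qquad s_j(x)=\sum_{r=1}^{T_0}2^{T_0-r}x_{\pi_r(j)}.$$

This is a bounded fan-in network of width $3u\le n/2$ and depth $T$, with parameters in $\{0,\pm1,2\}$.

Set $y_j=0$ and all other coordinates of $y$ to 1. For $x$ near zero, $F(x,y)=s_j(x)$, so $F$ determines each linear form $s_j$. The binary digits of its coefficients determine all $\pi_r(j)$. We have therefore constructed $(u!)^{T_0}$ distinct functions.

In a representation of one of these functions, each masked neuron has at most $\nu=4^{m+1}$ choices of incoming weights and bias. If at most two of its weights are nonzero, we may take $\nu=4(3m+1)^2$. At each depth the designated neurons are fixed, and the readout has at most $4^3$ choices. The number of functions represented with at most $L$ hidden layers is thus at most

$$\sum_{L'=1}^L4^3\,\nu^{n(L'-1)}\le\nu^{nL}.$$

Hence $nL\log\nu\ge T_0\log(u!)\ge c'Tn\log n$ for an absolute constant $c'>0$. The two values of $\nu$ give the two bounds. □
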